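# Beam Alignment without Prior Knowledge: Optimal Regret under Unknown Channel Fluctuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beam alignment (BA) in millimeter-wave systems can be treated as a bandit problem with a multimodal reward function. The hierarchical BA algorithm of Wu *et al.* has a regret bound of $O(\sqrt{T\log T})$ when the channel fluctuation is Gaussian with known variance. In this paper, we give an algorithm that knows nothing about the fluctuation law. For every law, even one without a mean or a density, its regret is $O(\sqrt T)$, with optimal dependence on the Fisher information. For every log-concave law, we determine the minimax regret up to a constant factor, and the same algorithm attains it. The optimal orders for Gaussian, Rayleigh and uniform fluctuation are $\sqrt T$, $\sqrt{T/\log T}$ and $\log T$. The two tails play different roles: exponential fluctuation gives $\log T$, while its mirror image gives $\log^2T$.

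***Index Terms*** – beam alignment, multi-armed bandit, unknown noise, Fisher information, minimax regret.

## I. Introduction

A millimeter-wave link needs a well-directed narrow beam, and each slot spent on a poor beam lowers the received signal strength (RSS). Since neighboring beams have similar RSS, an exhaustive scan can be avoided. Wu *et al.* [1] exploit this in their Hierarchical Beam Alignment (HBA) algorithm. Their main theorem bounds its regret over $T$ slots by $O(\sqrt{T\log T})$.

That theorem assumes Gaussian fluctuation, with the variance supplied as *prior knowledge*. The simulations in [1] also use uniform and Rayleigh fluctuation, and HBA performs about equally under all three laws. Is the prior knowledge needed, and are these laws really equally difficult?

In this paper, we answer both questions negatively with an algorithm named Self-Calibrating Beam Alignment (SBA). It repeatedly measures one good beam, and uses these measurements to build confidence bounds for all other beams. The contributions are the following.

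- Under the conditions on the reward function used in [1], SBA has regret $O(\sqrt T)$ for every fluctuation law. The coefficient is of order $1/\sqrt I$, where $I$ is the Fisher information, and this order is optimal.
- We give an explicit formula for the minimax regret under every log-concave law, with no logarithmic gap. SBA attains it without knowing the law or the horizon.
- The formula changes when the law is reflected. Hence the Hellinger modulus, the usual benchmark in location estimation, does not determine the regret.

Section II discusses earlier work, and Section III sets up the problem. Section IV describes SBA, and Section V states its guarantees. Section VI evaluates them for common laws, and Section VII concludes. The proofs are in the Appendix.

## II. Related Work

HBA adapts the hierarchical optimistic optimization of Bubeck *et al.* [2]. Bounds of order $\sqrt{T\log T}$ appear there and in Auer *et al.* [3]. Li *et al.* adapted to the variance of bounded noise [4], and Potfer and Perchet refined the dependence on the reward function under sub-Gaussian noise [5]. Both bounds keep logarithmic factors. The bandit result closest to ours is due to Kleinberg *et al.* [6]. They obtained faster rates, up to logarithms, when the additive noise has a *known* law with a feature such as an atom, a jump or a sharp peak. Later BA studies consider best-beam identification [7] and parametric channel models [8].

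In location estimation, Stone attained the Fisher bound for unknown symmetric laws [9]. For unknown symmetric log-concave laws, Compton and Valiant attained the Hellinger modulus up to logarithms [10]. Wang and Gao obtained the instance-optimal rate with multiscale order statistics and a quantile description of that modulus [11]. Our order statistic and the quantities $a_j^\pm$ below are close relatives of theirs.

We also borrow the confidence levels of MOSS [12], score matching [13], Lepski's comparison of scales [14], and the comparison of small samples with a heavily sampled arm [15]. The lower bound uses the change of measure of Lai and Robbins [16]. Unlike these works, we determine how the optimal regret of the tree search depends on an unknown noise law.

## III. System Model and Problem Formulation

### A. Beam Alignment Model

As in the regret analysis of [1], the beam space is $[0,1]$. A node $v$ of depth $h$ in the binary search tree is a closed dyadic interval of length $2^{-h}$, with center $x_v$. In slot $t$ the transmitter chooses $X_t$ and observes
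$$Y_t=f(X_t)+Z_t .$$
The fluctuations $Z_t$ are independent with a common unknown law $P$, whose quantile function is $Q$. The model of [1] is $P=N(0,\sigma^2)$ with $\sigma$ known.

### B. Problem Formulation

Let $x^\star$ maximize $f$, and let $\Delta(x)=f(x^\star)-f(x)$ be the *gap* of $x$. The aim is to minimize the regret
$$R(T)=\mathbb E\sum_{t=1}^T\Delta(X_t).$$
Like HBA, the algorithm receives smoothness parameters $\rho_1>0$ and $\gamma\in(0,1)$. We write $\epsilon_h=\rho_1\gamma^h$, and $y_{(l)}$ for the $l$-th smallest entry of a sample $y$.

## IV. Self-Calibrating Beam Alignment

SBA runs in epochs $k=2,3,\dots$. Epoch $k$ starts with $2^k$ measurements of one beam $x^{(k)}$, called *calibration $k$*, and continues with a tree search.

### A. Learned Statistics

From calibration $i$, denoted by $\tilde y$, we construct three statistics $S(y)$ for blocks $y$ of size $m=2^i$.

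1. *Mean.* This is the average of $y$.

2. *Score statistic.* Let $\vartheta(y)$ solve $\sum_l\arctan(y_l-\vartheta)=0$. Fix a sequence $\psi_1=0,\psi_2,\dots$ in $C_c^2(\mathbb R)$ that is dense in $C_c^1(\mathbb R)$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. The candidates are those $\psi_l$, $l\le\log m$, for which $|\psi_l|,|\psi_l'|,|\psi_l''|\le\log m$. Let $\hat\psi$ be the first candidate that maximizes the average of $2\psi'-\psi^2$ over the residuals $\tilde y_l-\vartheta(\tilde y)$. Let $\hat c$ be the average of $\hat\psi'$ over these residuals. Set
$$S(y)=\vartheta(y)+\frac1{m\hat c}\sum_l\hat\psi\big(y_l-\vartheta(y)\big),$$
omitting the second term if $\hat c\le0$.

3. *Order statistic.* Discard the last entries of $y$ and $\tilde y$. For $l=1,2,4,\dots,m/4$, put
$$\hat\omega_l=(\tilde y_{(2l)}-\tilde y_{(l)})^2/l,\qquad \hat\omega_{m-l}=(\tilde y_{(m-l)}-\tilde y_{(m-2l)})^2/l .$$
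Set $S(y)=\sum_l\lambda_ly_{(l)}$ over all these indices, with weights $\lambda_l\propto1/\hat\omega_l$ that sum to one. If some $\hat\omega_l=0$, use equal weights.

Shifting $\tilde y$ does not change these statistics, and shifting $y$ by $t$ adds $t$ to their values. Their bias is therefore the same for all beams and cancels in comparisons.

### B. Confidence Bounds

A *state* $(v,j)$ owns a batch $Y$ of $n=2^j$ measurements of $x_v$. Different states have separate batches. In epoch $k\ge j$, with calibration $\tilde Y$, we form the following intervals for $\theta=f(x_v)-f(x^{(k)})$, in this order.

1. The *initial interval* is $[-\rho_1,\rho_1]$.

2. Call $i\ge2$ *admissible* if $2^{j-i}\ge96(k-j+1)$. For each admissible $i$, in increasing order, cut $Y$ and $\tilde Y$ into blocks of size $2^i$. For each of the three statistics learned from calibration $i$, let $\hat S$ be its lower median over the blocks of $Y$. Let $S_-$ and $S_+$ be its $2^{k-i-2}$-th smallest and largest values over the blocks of $\tilde Y$. The *block interval* is $[\hat S-S_+,\hat S-S_-]$.

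3. Let $A=\lceil12/\gamma\rceil$ and $r=2A\cdot2^{k-j}$. If $n\ge4A$, the *edge interval* is $[Y_{(3)}-\tilde Y_{(r)},\,Y_{(3)}-\tilde Y_{(1)}]$.

Start with the initial interval as the current one. Replace it, successively, by the image of each later interval under the nearest-point map onto the current interval. Let $U_k(v,j)$ be the final right endpoint.

Let $W_k(j)$ be the least length among the listed intervals. It depends only on the calibration noise, and it is nonincreasing in $j$.

### C. The SBA Algorithm

Epoch $k$ has three phases.

1. *Calibration.* Choose $x^{(k)}$ as the beam of a uniformly random measurement from the previous search, with $x^{(2)}=1/2$. Measure it $2^k$ times.

2. *Search.* Start a new list by inserting (root, $0$). Repeatedly remove a state $(v,j)$ with the largest index $U_k(v,j)+\epsilon_h$, where $h$ is the depth of $v$.
   - If $W_k(j)\le\epsilon_h$, insert $(v',j)$ for both children $v'$ of $v$.
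   - Otherwise, insert $(v,j+1)$.

   A batch is measured the first time its state is inserted, and it is reused in later epochs.

3. *Termination.* End the epoch as soon as a completed batch brings the number of new search measurements to at least $2^k$.

By induction, batches in epoch $k$ have size at most $2^k$, since a batch of that size is new and ends the epoch. Thus the search takes between $2^k$ and $2^{k+1}$ measurements.

## V. Regret Performance Analysis

We use the three properties of $f$ on which the proof in [1, Appendices C and D] rests. The third is the condition $\kappa=0$ there.

**Assumption 1.** At every depth $h$:

1. A node containing $x^\star$ has $\Delta\le\epsilon_h$ throughout.
2. A node containing a point with $\Delta\le2\epsilon_h$ has $\Delta\le4\epsilon_h$ throughout.
3. At most $K$ nodes contain a point with $\Delta\le2\epsilon_h$.

Let $R_P(T)$ be the supremum of the regret of SBA over all such $f$. Let $R_P^\star(T)$ be the infimum of the same worst case over all policies, including those that know $P$ and $T$. The lower bounds require $K\ge K_0(\gamma)$, a constant from Appendix C.

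Positive constants $c,C$ depend only on $\gamma$ and $K$. Throughout, $T\ge4$, $J=\lfloor\log_2T\rfloor$ and $L_j=J+1-j$.

**Definition 1 (Spread).** The *spread* of a fixed statistic $S$ is the least length of a closed interval that contains $S(Z_1,\dots,Z_m)$ with probability at least $7/8$. Let $s_i$ be the least spread among the three statistics learned from calibration $i$.

The variables $s_i$ are independent. Let $G_j$ be the expected maximum, over epochs $j\le k\le J$, of the length of the edge interval for batch size $2^j$. If $2^j<4A$, put $G_j=2\rho_1$.

**Lemma 1.** *Let $i_0\ge2$, and let $\alpha_1,\alpha_2,\ldots\ge0$ satisfy $\alpha_i\le3\alpha_j$ for $i\le j$. Suppose that $\mathbb P(s_i>2^{-i}\alpha_i)\le1/4$ for all $i\ge i_0$. Then*
$$R_P(T)\le C\Big(4^{i_0}\rho_1\log T+\sum_{j=1}^J\big[\alpha_j+\min\{L_j\alpha_j,\,2^jG_j\}\big]\Big).$$

*Proof.* See Appendix A.

**Remark 1.** The factor $L_j$ is the cost of high confidence. The edge interval avoids it, because only its right endpoint must be highly reliable. Its left endpoint may fail with constant probability, and the resulting extra search is dominated by a subcritical branching process.

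The Fisher information of an arbitrary law is
$$I=\sup_{\psi\in C_c^1}\mathbb E\big[2\psi'(Z)-\psi(Z)^2\big]\in(0,\infty].$$
It is finite exactly when $P$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and then it equals that integral [17, Theorem 4.2].

**Lemma 2.** *For every $P$ and every $0<I'<I$, we have $\mathbb P\big(s_i>7/\sqrt{2^iI'}\big)\to0$ as $i\to\infty$.*

*Proof.* See Appendix B.

**Theorem 1.** *For every law $P$ on $\mathbb R$, with $1/\infty=0$,*
$$\frac c{\sqrt I}\le\liminf_{T\to\infty}\frac{R_P^\star(T)}{\sqrt T}\le\limsup_{T\to\infty}\frac{R_P(T)}{\sqrt T}\le\frac C{\sqrt I}.$$
*If $P$ has finite variance $\sigma^2$, then also $R_P(T)\le C(\sigma\sqrt T+\rho_1\log T)$ for all $T\ge4$.*

*Proof.* See Appendix C.

**Remark 2.** Compared with [1, Theorem 2], the factor $\sqrt{\log T}$, the Gaussian assumption and the prior knowledge are all removed. Moreover, $1/\sqrt I\le\sigma$, with equality for a nondegenerate law only if it is Gaussian. Regret $o(\sqrt T)$ is possible exactly when $I=\infty$, and SBA then achieves it.

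We next find the exact order for log-concave laws, including those with $I=\infty$.

**Definition 2 (Tail profile).** For a log-concave density $p$, let $\varphi(u)=p(Q(u))$ and
$$a_j^-=\Big(\sum_{i=1}^j2^{i-j}\varphi(2^{-i})^2\Big)^{-1/2},\qquad a_j^+=\Big(\sum_{i=1}^j2^{i-j}\varphi(1-2^{-i})^2\Big)^{-1/2}.$$
Put $a_j=\min\{a_j^-,a_j^+\}$ and
$$\mathcal R_P(T)=\sum_{j=1}^Jb_j,\qquad b_j=\min\{a_j^-,\,L_ja_j^+\}.$$

**Lemma 3.** *For every log-concave density, $a_i\le3a_j$ whenever $i\le j$, and $\mathbb P(s_i>C2^{-i}a_i)\le1/4$ for all $i\ge2$.*

*Proof.* See Appendix D.

**Theorem 2.** *For every law $P$ with a log-concave density,*
$$R_P(T)\le C\big(\mathcal R_P(T)+\rho_1\log T\big)\quad\text{for all }T\ge4,$$
*and $R_P^\star(T)\ge c\,\mathcal R_P(T)$ for all sufficiently large $T$. Since $\mathcal R_P(T)\ge Ja_1/3$, both $R_P(T)$ and $R_P^\star(T)$ are $\Theta(\mathcal R_P(T))$ for each such law.*

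*Proof.* See Appendix E.

**Remark 3.** A beam can be abandoned only on strong evidence that it is poor. If the fluctuation has a sharp lower edge, a few low readings give that evidence. If it has only a sharp upper edge, the evidence is a long absence of high readings. This is why $L_j$ multiplies only $a_j^+$.

## VI. Rates for Common Fluctuation Laws

Suppose that $\varphi(u)\asymp u^\beta$ as $u\to0$. Then $a_j^-$ has order $2^{\beta j}$ for $\beta<1/2$, order $\sqrt{2^j/j}$ for $\beta=1/2$, and order $2^{j/2}$ for $\beta>1/2$. The last case needs only $\varphi(u)=O(u^\beta)$. The upper tail is treated in the same way. Theorem 2 gives the following orders.

| Law of $Z$ | $a_j^-$ | $a_j^+$ | Regret of SBA and minimax regret |
|---|---|---|---|
| Gaussian | $2^{j/2}$ | $2^{j/2}$ | $\sqrt T$ |
| Rayleigh | $\sqrt{2^j/j}$ | $2^{j/2}$ | $\sqrt{T/\log T}$ |
| Gamma, shape $s\in(1,2)$ | $2^{j(1-1/s)}$ | $2^{j/2}$ | $T^{1-1/s}$ |
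| Uniform | $1$ | $1$ | $\log T$ |
| Exponential | $1$ | $2^{j/2}$ | $\log T$ |
| Negated exponential | $2^{j/2}$ | $1$ | $\log^2T$ |

The three laws simulated in [1] thus have three different optimal rates. The last two rows have the same variance and the same Hellinger distances between shifts, yet their regrets differ.

## VII. Conclusion

We have shown that hierarchical BA needs no prior knowledge of the channel fluctuation. One algorithm is order-optimal for every law with finite Fisher information and for every log-concave law. As in [1], the smoothness parameters are known and the fluctuation law is common to all beams. Our constants are not optimized, and we make no claim about performance at short horizons. The exact order for general laws with infinite Fisher information is left open.

## Appendix

### A. Proof of Lemma 1

Draw in advance independent noise vectors for all calibrations and all states. The first $T$ slots lie in epochs $k\le J$, and we bound the regret of these complete epochs. The first calibration costs at most $4\rho_1$. Each later one costs, in expectation, at most twice the preceding search. It therefore suffices to bound the searches.

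**Step 1: Spreads.** Put $\bar s_i=\min\{2\rho_1,s_2,\dots,s_i\}$, with $\bar s_1=2\rho_1$. Consider the largest $l\in[i_0,i]$, if any, with $s_l\le2^{-l}\alpha_l$. Independence gives, for $i\le j$,
$$\mathbb E\bar s_i\le\sum_{d\ge0}4^{-d}2^{d-i}\,3\alpha_j+2\rho_14^{i_0-i}=6\cdot2^{-i}\alpha_j+2\rho_14^{i_0-i}.$$
For $1\le j\le k$, let $\iota$ be the largest admissible $i$, or $1$ if there is none. Then $2^{-\iota}\le192(k-j+1)2^{-j}$. Define
$$g(k,j)=2^{-j}(k-j+1)\alpha_j+4^{i_0}\rho_1\min\{1,4^{-j}(k-j+1)^2\}.$$
We obtain $\mathbb E\bar s_{\iota-d}\le C4^dg(k,j)$ for $0\le d<\iota$. An admissible $i=\iota-d$ has $2^{j-i}/32\ge3\cdot2^d(k-j+1)$. Hence
$$\mathbb E\bar s_\iota\le Cg(k,j),\qquad\sum_{i=2}^{\iota}e^{-2^{j-i}/32}\,\mathbb E\bar s_{i-1}\le C8^{j-k}g(k,j).\tag{1}$$

**Step 2: Faults.** Fix a state $(v,j)$ and an epoch $k\ge j$, and condition on the noise of the earlier calibrations. Subtract from each sample the value of $f$ at its beam, leaving noise vectors $Z$ and $\tilde Z$.

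A block interval is *faulty* if it misses $\theta$ or is longer than the spread of its statistic. Let $\xi$ be a $3/8$-quantile of that statistic. By Hoeffding's inequality, each of the events $\hat S<\xi$ and $S_->\xi$ has probability at most $e^{-2^{j-i}/32}$. Outside them, $S_-\le\hat S$. The inequality $\hat S\le S_+$ is treated symmetrically.

Excess length requires a quarter of the calibration blocks to fall outside an interval of probability at least $7/8$. This has probability at most $e^{-2^{k-i}/32}$. In total, a block interval is faulty with probability at most $5e^{-2^{j-i}/32}$.

The edge interval is *faulty* if $Z_{(3)}<\tilde Z_{(1)}$ or $\tilde Z_{(r)}<Q(A/n)$. The first event has probability at most $8^{j-k}$, by exchangeability. The second has probability at most $\exp(-A2^{k-j}/3)\le8^{j-k}$, by the Chernoff bound.

Call the state *unlucky* if $n\ge4A$ and $Z_{(3)}>Q(A/n)$, and *lucky* otherwise. This depends only on its own batch, and not on the epoch. By Chebyshev's inequality, a state is unlucky with probability at most $A/(A-2)^2\le\gamma/6$.

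Define $\eta=0$ if no interval is faulty. Define $\eta=\bar s_{i-1}$ if the first fault occurs at block size $2^i$, and $\eta=\bar s_\iota$ if it occurs at the edge interval. Then
$$U_k(v,j)\ge\theta-\eta\ \text{ always},\qquad U_k(v,j)\le\theta+W_k(j)+\eta\ \text{ for a lucky state}.\tag{2}$$
Indeed, if there is a fault, the current interval just before the first one contains both $\theta$ and $U_k(v,j)$, and has length at most $\eta$. If there is none, all block intervals contain $\theta$ and the right endpoint of the edge interval is at least $\theta$. For a lucky state the edge interval then contains $\theta$ as well. Projection is monotone and does not increase length, so (2) follows.

By (1), $\mathbb E\eta\le C8^{j-k}g(k,j)$ for $j\ge1$, while $\eta=0$ for $j=0$.

Let $D_k$ be the largest $\eta$ in epoch $k$ over all batches measured by the end of that epoch. At most $4\cdot2^{k-j}$ of these have size $2^j$. Whether a batch has been measured by then does not depend on its own noise. Conditioning on all calibration noise and summing over states, we get
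$$\sum_{k\le J}2^k\,\mathbb ED_k\le C\sum_{j=1}^J\sum_{k\ge j}2^j2^{j-k}g(k,j)\le C\Big(4^{i_0}\rho_1+\sum_{j=1}^J\alpha_j\Big).\tag{3}$$

**Step 3: Widths.** Let $W(j)$ be the maximum of $W_k(j)$ over epochs $j\le k\le J$. An index admissible in epoch $J$ is admissible in all these epochs. Given the calibrations up to such an index $i$, the probability that one of its block intervals has excess length in some such epoch is at most
$$3\sum_{k\ge j}e^{-2^{k-i}/32}\le6e^{-2^{j-i}/32}.$$
If $i$ is the least index for which this happens, then $W(j)\le\bar s_{i-1}$. If it never happens, then $W(j)\le\bar s_\iota$, with $\iota$ taken at $k=J$. By (1) and the definition of $G_j$,
$$\mathbb EW(j)\le C\min\{g(J,j),G_j\}\qquad(j\ge1).\tag{4}$$

**Step 4: The search.** Suppose that a node of depth $h$ contains a point of gap at most $y$, where $y\ge2\epsilon_h$. Then all its points have gap at most $2y/\gamma$. To see this, apply Assumption 1 to its ancestor at the largest depth $h'\le h$ with $2\epsilon_{h'}\ge y$. If there is no such depth, use $\Delta\le\rho_1$.

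Call a node of depth $h$ *good* if $\Delta(x_v)\le5\epsilon_h/\gamma$. For this value of $y$, the ancestor just used, or else the root, is a bounded number of levels up. So each depth has at most $M=M(\gamma,K)$ good nodes.

A state $(v,j)$ of depth $h$ that is inserted in epoch $k$ satisfies
$$W_k(j)\le2\epsilon_h/\gamma,\qquad\text{and}\qquad W_k(j-1)>\epsilon_h\ \text{ if }j\ge1.\tag{5}$$
The first inequality comes from the last split on its path, or from $W_k\le2\rho_1$ if $h=0$. The second comes from the last doubling. Only the initial state has $j=0$, since $W_k(0)=2\rho_1$.

At each removal, some listed node contains $x^\star$. By (2), its index is at least $f(x^\star)-f(x^{(k)})-D_k$. By (2) and (5), every removed lucky state $(v',j')$ of depth $h'$ therefore has
$$\Delta(x_{v'})\le3\epsilon_{h'}/\gamma+2D_k .$$

Consider a batch $(v,j)$ of depth $h$, with $j\ge1$, that is measured in epoch $k$. Trace its path back to the nearest lucky predecessor $(v',j')$, which lies $d\ge1$ moves earlier. It exists because the initial state is lucky.

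If $D_k\ge\epsilon_{h'}$, then $\Delta(x_{v'})\le5D_k/\gamma$, and so $\Delta(x_v)\le CD_k$. The total expected cost of these batches is bounded by a constant times (3).

Otherwise $v'$ is good, and $\Delta(x_v)\le C\epsilon_{h'}\le C\gamma^{-d}\epsilon_h$. Let $\Xi_{h,j}$ be the sum of $\gamma^{-d}$ over all paths of any length $d\ge1$ that start at a state with a good node, end at depth $h$ and batch size $2^j$, and have only unlucky intermediate states. There are three kinds of move, and the intermediate states have independent batches. Thus
$$\mathbb E\,\Xi_{h,j}\le M\sum_{d\ge1}(3/\gamma)^d(\gamma/6)^{d-1}=6M/\gamma .$$
Each batch is measured at most once in the whole run, and $\Xi_{h,j}$ is independent of the calibration noise. By (5), these batches have total expected cost at most
$$C\sum_{j=1}^J2^j\sum_h\epsilon_h\,\mathbb P\big(W(j-1)>\epsilon_h\big)\le C\sum_{j=0}^{J-1}2^j\,\mathbb EW(j).$$
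Now apply (4), $W(0)=2\rho_1$ and $\sum_j\min\{2^j,2^{-j}J^2\}\le4J$. This proves the lemma. ∎

### B. Proof of Lemma 2

Let $m=2^i$. Shifting $P$ does not change spreads, so assume $\mathbb E\arctan Z=0$. The function $t\mapsto\mathbb E\arctan(Z-t)$ has a strictly negative derivative. Chebyshev's inequality then gives $\vartheta(Z_1,\dots,Z_m)=O_{\mathbb P}(m^{-1/2})$.

There are at most $\log m$ candidates $\psi$. For each, $\psi'$ and $\psi^2$ are bounded and Lipschitz, with constants at most $2\log^2m$. By Chebyshev's inequality and a union bound, with probability tending to one, all their averages over the residuals are within $m^{-1/3}$ of their $P$-expectations.

By density, some fixed $\psi_l$ has $\mathbb E[2\psi_l'-\psi_l^2]>I'$, and it is eventually a candidate. Write $b=\int\hat\psi^2dP$. With probability tending to one,
$$2\hat c-b\ge I',\qquad\Big|\hat c-\int\hat\psi'\,dP\Big|\le m^{-1/3}.$$
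Fix such a calibration. Then $\hat c\ge I'/2$ and $\hat c^2\ge I'b$. On a fresh noise block, Taylor's formula gives
$$S=\frac1{m\hat c}\sum_l\hat\psi(Z_l)+\vartheta\Big(1-\frac1{m\hat c}\sum_l\hat\psi'(Z_l)\Big)+O\Big(\frac{\vartheta^2\log m}{\hat c}\Big).$$
The last two terms are $o_{\mathbb P}(m^{-1/2})$, uniformly over these calibrations. The first has variance at most $1/(mI')$, so it lies within $3/\sqrt{mI'}$ of its mean with probability at least $8/9$. For large $m$, the spread is thus at most $7/\sqrt{mI'}$. ∎

### C. Proof of Theorem 1

**Step 1: Upper bounds.** Note that $\sum_{j\le J}L_j2^{j/2}\le C\sqrt T$. Apply Lemma 1 with $\alpha_i=7\cdot2^{i/2}/\sqrt{I'}$ and $i_0$ from Lemma 2. Let $T\to\infty$, and then $I'\uparrow I$.

If the variance is finite, the mean has spread at most $6\sigma/\sqrt m$. Lemma 1 then applies with $\alpha_i=6\sigma2^{i/2}$ and $i_0=2$.

**Step 2: Hard reward functions.** Put $\nu=\log_2(1/\gamma)$, $\mu=\rho_1(1-2^{-1/\nu})^\nu$ and $\beta=\mu\gamma^2/2$. Define
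$$f_\circ(x)=-\beta x^\nu,\qquad f_h(x)=\max\Big\{f_\circ(x),\ \beta\gamma^h-\mu\big|x-\tfrac342^{-h}\big|^\nu\Big\}.$$
Each gap function is a minimum of at most two functions $d+\lambda|x-z|^\nu$, with $d\ge0$ and $\lambda\in\{\beta,\mu\}$. One of them has $d=0$ and $z=x^\star$. For $y\ge0$ and every depth $l$,
$$\lambda(y+2^{-l})^\nu\le\max\{2\lambda y^\nu,\epsilon_l\},$$
as one sees by comparing $y$ with $2^{-1/\nu}(y+2^{-l})$. This gives the first two parts of Assumption 1. Points of gap at most $2\epsilon_l$ lie within $(2\rho_1/\beta)^{1/\nu}2^{-l}$ of one of two centers. This gives the third part with a constant $K_0(\gamma)$.

Let $E_h=(2^{-h-1},2^{-h}]$. Outside $E_h$ we have $|x-\frac342^{-h}|\ge\frac14\max\{x,2^{-h}\}$, and so $f_h=f_\circ$ there. Moreover:

- On $E_h$, $0\le f_h-f_\circ\le2\beta\gamma^h$.
- Under $f_\circ$, points of $E_h$ have gap at least $\beta\gamma^{h+1}$.
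- Under $f_h$, points outside $E_h$ have gap at least $\beta\gamma^h$.

Let $N_h$ count the visits to $E_h$ in the first $T$ slots.

**Step 3: Lower bound.** Assume $I<\infty$. Let $P_t$ be the law of $Z+t$, and let $H^2(P,P_t)=\int(\sqrt{p(z)}-\sqrt{p(z-t)})^2dz$. The Cauchy–Schwarz inequality gives $H^2(P,P_t)\le It^2/4$.

Take the least $h$ with $2\beta\gamma^h\le1/\sqrt{TI}$. In each slot, the reward laws under $f_\circ$ and $f_h$ have Hellinger affinity at least $1-1/(8T)$. Integrating out the slots in reverse order shows that the two laws of the history have affinity at least $7/8$. Their total variation distance is therefore below $1/2$.

It follows that $\mathbb P_{f_\circ}(N_h\ge T/2)\ge1/4$ or $\mathbb P_{f_h}(N_h<T/2)\ge1/4$. One of the two regrets is then at least $T\beta\gamma^{h+1}/8$, which is at least $c\sqrt{T/I}$ for large $T$. ∎

### D. Proof of Lemma 3

**Step 1: The tail profile.** For a log-concave density, $\varphi$ is positive and concave on $(0,1)$ [18, Proposition A.1], and $Q'=1/\varphi$. Hence $\varphi(u)/u$ is nonincreasing and $\varphi(u)/(1-u)$ is nondecreasing. With $\bar u=\min\{u,1-u\}$, this gives
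$$|\varphi'(u)|\le\frac{\varphi(u)}{\bar u}\ \text{ a.e.},\qquad\frac u{u'}\varphi(u')\le\varphi(u)\le2\varphi(u')\quad(u\le u'\le\tfrac12).\tag{6}$$
Write $\phi_j=\varphi(2^{-j})$. By Definition 2 and (6), $\phi_ja_j^-\le1$, and for $l\ge j$,
$$2^{j-l}(a_j^-)^{-2}\le(a_l^-)^{-2}\le2^{j-l}(a_j^-)^{-2}+8\phi_j^2.\tag{7}$$
Thus $a_j^-\le3a_l^-$ and $a_{j+1}^-\le\sqrt2\,a_j^-$. The same two inequalities hold for $a^+$ by reflection, and hence for $a$.

**Step 2: A regular event.** Let $m=2^i$ and $u_l=l/m$. Write the ordered noise values as $Q(V_{(l)})$, where $V$ consists of $m-1$ uniform variables. For $\Lambda\ge2$, let $\mathcal E$ be the event that
$$V_{(1)}\in[u_1/\Lambda,\Lambda u_1],\qquad V_{(2l)}-V_{(l)}\in[u_l/\Lambda,\Lambda u_l]\quad(l=1,2,4,\dots,m/4),$$
and that the same holds for the sample $1-V$.

Each variable here is $\mathrm{Beta}(l,m-l)$. It leaves its interval with probability at most $4/l$, by Chebyshev's inequality. This probability is also at most $2/\Lambda$, by Markov's inequality applied to the variable and to a $\mathrm{Bin}(m-1,u_l/\Lambda)$ count. Summing $\min\{4/l,2/\Lambda\}$ over dyadic $l$ gives $\mathbb P(\mathcal E)\ge15/16$ for an absolute constant $\Lambda$.

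Put $\omega_l=\bar u_l/(m\varphi(u_l)^2)$ and $\xi_l=(V_{(l)}-u_l)\sqrt{m/\bar u_l}$. On $\mathcal E$, for dyadic $l\le m/4$, the interval spanned by $u_l,V_{(l)},V_{(2l)}$ has length at most $2\Lambda u_l$. On that interval $\bar u\ge u_l/\Lambda$, so $|(\log\varphi)'|\le\Lambda/u_l$ by (6). Integrating $Q'=1/\varphi$, and arguing likewise in the upper tail, we obtain for all indices used in $S$
$$c\,\omega_l\le\hat\omega_l\le C\omega_l,\qquad\big|Q(V_{(l)})-Q(u_l)-\sqrt{\omega_l}\,\xi_l\big|\le\frac{C\sqrt{\omega_l}\,\xi_l^2}{\sqrt{m\bar u_l}}.\tag{8}$$
The first part is used for the calibration, and the second for a fresh block.

**Step 3: The spread.** Let $\Omega=\sum_l1/\omega_l$. Since $\phi_1\le2\phi_2$, and likewise in the upper tail, $\Omega\ge4^i/(3a_i^2)$. Fix a calibration in $\mathcal E$. By (8), $\sum_l\lambda_l^2\omega_l\le C/\Omega$.

For a fresh block and $l\le l'$, we have $\operatorname{Cov}(V_{(l)},V_{(l')})=u_l(1-u_{l'})/(m+1)$. The odds $u_l/(1-u_l)$ at least double from one index of $S$ to the next. Thus $|\mathbb E\xi_l\xi_{l'}|\le2^{-d/2}$ for indices that are $d\ge0$ places apart. Using also $\sum_l1/(m\bar u_l)\le4$, we get
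$$\mathbb E\Big(\sum_l\lambda_l\sqrt{\omega_l}\,\xi_l\Big)^2\le\frac C\Omega,\qquad\mathbb E\sum_l\frac{\lambda_l\sqrt{\omega_l}\,\xi_l^2}{\sqrt{m\bar u_l}}\le\frac C{\sqrt\Omega}.$$
By (8) and Markov's inequality, $S$ lies within $C/\sqrt\Omega\le C2^{-i}a_i$ of $\sum_l\lambda_lQ(u_l)$ with probability at least $7/8$. ∎

### E. Proof of Theorem 2

**Step 1: Edge lengths.** Put $d_j=\sum_{l=j}^J2^{j-l}/\phi_l$. We claim that $2^jG_j\le Cd_j$ when $2^j\ge4A$. In epoch $k$ the edge length is $Q(V_{(r)})-Q(V_{(1)})$, for $2^k$ uniform variables $V$. Split it at $Q(2^{-j})$ and $Q(2^{-J})$.

- Since $\varphi(u)/(1-u)$ is nondecreasing, $Q(V_{(r)})-Q(2^{-j})\le\zeta_k/\phi_j$, where $\zeta_k=-\log(1-V_{(r)})$. This exponential order statistic has $r\le2^{k-1}$, so its mean is at most $4A2^{-j}$ and its variance is at most $8A2^{-j-k}$. Summing the variances over $k\ge j$ gives $\mathbb E\max_k\zeta_k\le C2^{-j}$.
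- By (6), $Q(2^{-j})-Q(2^{-J})\le\sum_{l=j}^{J-1}2^{-l}/\phi_l$.
- Let $V_{\min}$ be the least of the fewer than $2^{J+1}$ uniform variables in all calibrations. Since $\varphi(u)/u$ is nonincreasing, $Q(2^{-J})-Q(V_{\min})\le(2^{-J}/\phi_J)\log_+(2^{-J}/V_{\min})$. The logarithm has mean at most $2$.

This proves the claim.

**Step 2: Upper bound.** Apply Lemmas 1 and 3. Since $a_j\le b_j$, it remains to show that
$$\sum_{j\le J}\min\{L_ja_j,d_j\}\le C\sum_{j\le J}b_j.\tag{9}$$
An index with $b_j=L_ja_j^+$ contributes at most $b_j$. From now on, consider only indices $j$ with $b_j=a_j^-$.

Let $B_j$ be the set of integers in $[j,(j+J)/2]$. It has at least $L_j/2$ elements. Each $l\in B_j$ has $L_l\ge L_j/2$, and hence $b_l\ge b_j/6$. Call $j$ *steep* if $\phi_ja_j^-\le1/8$.

For steep $j$, use $L_ja_j\le2\sum_{l\in B_j}a_j^-$. By (7), $a_{j'}^-\ge2a_j^-$ for all $j'\ge j+3$. A sum of $a_j^-$ over steep indices is therefore at most six times its largest term. For fixed $l$, the sum over steep $j$ with $l\in B_j$ is thus at most $36b_l$.

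For the other $j$, the terms of $d_j$ are nonincreasing by (6), so $d_j\le2\sum_{l\in B_j}2^{j-l}/\phi_l$. Fix $l$, and let $j'$ be the largest such index with $l\in B_{j'}$. Summing over these indices gives
$$\sum_j\frac{2^{j-l}}{\phi_l}\le\frac{2\cdot2^{j'-l}}{\phi_l}\le\frac2{\phi_{j'}}\le16a_{j'}^-\le96b_l .$$
Summation over $l$ proves (9).

**Step 3: Divergence bounds.** By (6),
$$Q(2^{-j})-Q(2^{-j-1})\ge2^{-j}/(4\phi_j)\ge2^{-j}a_j^-/4,\tag{10}$$
and similarly in the upper tail. Let $0\le t\le2^{-i}a_i/4$, $z_-=Q(2^{-i-1})$ and $z_+=Q(1-2^{-i-1})$. Consider the integral $\int(\sqrt{p(z+t)}-\sqrt{p(z)})^2dz$.

Outside $[z_-,z_+-t]$, bound the integrand by $p(z)+p(z+t)$. By (10), this part is at most $3\cdot2^{-i}$. By the Cauchy–Schwarz inequality and (6), the remaining part is at most
$$\frac{t^2}4\int_{2^{-i-1}}^{1-2^{-i-1}}\varphi'(u)^2du\le\frac{4t^22^i}{a_i^2}\le2^{-i}.$$
Thus $H^2(P,P_t)\le4\cdot2^{-i}$.

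Suppose also that $j\ge i$ and $t\le2^{-j}a_j^-/4$. Let $\bar P$ be $P$ conditioned on $Z\ge Q(2^{-j})$, so that $H^2(\bar P,P)\le2\cdot2^{-j}$. By log-concavity, $p(z)/p(z-t)$ is nonincreasing. By (6) and (10), it is at most $2$ at $z=Q(2^{-j})$. Hence $d\bar P/dP_t\le4$, and
$$\mathrm{KL}(\bar P\|P_t)\le\chi^2(\bar P\|P_t)\le9H^2(\bar P,P_t)\le108\cdot2^{-i}.\tag{11}$$

**Step 4: Lower bound.** Fix a policy with worst-case regret $R$, and use the functions of Appendix C. Put $t_i=2^{-i}a_i/12$, so that $t_{i+1}\le t_i/\sqrt2$. Choose $i_1\ge10$, independent of $T$, with $t_{i_1}<2\beta$.

For each $i\in[i_1,J]$, let $h$ be the least depth with $2\beta\gamma^h\le t_i$. Then $2\beta\gamma^h>\gamma t_i$, and each depth arises from at most $C$ indices. Since $1\le b_i/a_i\le L_i$, there is a $j\in[i,J]$ with
$$2^{j-i}\le b_i/a_i<2^{j-i+1}.$$
Then $a_j^-\ge b_i/3\ge2^{j-i}a_i/3$, so (11) holds for all $t\in[0,t_i]$. Put $n=2^{j-10}\le T/2$. There are two cases.

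*Case 1: $\mathbb P_{f_\circ}(N_h\ge n)\ge1/4$.* Under $f_\circ$, the regret incurred in $E_h$ is at least $n\beta\gamma^{h+1}/4\ge cb_i$. The sets $E_h$ are disjoint, so the $b_i$ of these indices sum to at most $CR$.

*Case 2: $\mathbb P_{f_\circ}(N_h<n)>3/4$.* Modify the environment $f_\circ$ during the first $n$ visits to $E_h$ in two ways. In the first, the noise law is $\bar P$. In the second, the reward function is $f_h$.

The first modification changes the law of the history by at most $n2^{-j}$ in total variation. It therefore gives $\{N_h<n\}$ probability at least $1/2$. The second gives this event the same probability as $f_h$ does. By the chain rule and (11), the divergence of the first from the second is at most $108n2^{-i}\le0.11L_i$. The data-processing inequality yields
$$\tfrac12\log\frac1{\mathbb P_{f_h}(N_h<n)}\le0.11L_i+\log2 .$$
Using $T\ge2^J$ and $a_i\ge b_i/L_i$, we obtain
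$$R\ge\frac T2\,\beta\gamma^h\cdot\frac14e^{-0.22L_i}\ge c\,\frac{2^{L_i}e^{-0.22L_i}}{L_i}\,b_i\ge c\,2^{L_i/2}b_i .$$
The $b_i$ of these indices thus sum to at most $CR\sum_{L\ge1}2^{-L/2}\le CR$.

Together, the two cases give $R\ge c\sum_{i=i_1}^Jb_i$. The omitted terms total at most $\sum_{i<i_1}a_i^-$, which does not depend on $T$, while $\mathcal R_P(T)\to\infty$. This proves the theorem. ∎
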